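# LOW-RANK EXPLICIT TT APPROXIMATION OF THE INVERSE OF A POSITIVE DEFINITE MATRIX OF TT RANK TWO

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether the inverse of the discrete Laplace operator is compressible because its terms commute, or merely because its tensor train (TT) ranks equal two. The second property turns out to be enough. For every $d$-dimensional Hermitian positive definite matrix $A$ of TT ranks at most two and every $0<\varepsilon<1$, we write down the cores of a matrix $B$ with $(1-\varepsilon)A^{-1}\preceq B\preceq(1+\varepsilon)A^{-1}$ and TT ranks $\mathcal O(\log(2\gamma)\,[\log(2/\varepsilon)+\log d\,\log\log(2\gamma d)])$. Here $\gamma\le4\operatorname{cond}(A)^2$ measures the coupling between the dimensions, and the mode sizes do not otherwise enter. For $\gamma\ge2$ and $\varepsilon\le1/2$, ranks of order $\log\gamma\,\log(d/\varepsilon)$ are necessary in the worst case. For fixed $d$ and $\gamma>1$ we also find the sharp leading constant as $\varepsilon\to0$. The result covers positive definite Laplace-like matrices with noncommuting terms. For a finite element Dirichlet Laplacian in a ball, in spherical coordinates, it gives ranks polylogarithmic in the dimension, the number of mesh cells, and $1/\varepsilon$.

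**Key words.** tensor train (TT), Laplace-like matrix, approximate inverse, Zolotarev numbers, cross approximation

**AMS subject classifications.** 15A69, 15A09, 41A20, 65F08

## 1. Introduction

Low-rank tensor formats allow one to store and multiply matrices whose order is exponential in the number $d$ of dimensions. Inversion is a harder matter, since small ranks of a matrix give no obvious bound on the ranks of its inverse. It is therefore useful to know classes of matrices whose approximate inverses can be written down core by core.

Kazeev and Khoromskij [9, Lemma 5.1] showed that the *Laplace-like matrix*

$$
\mathcal L^{(d)}=\sum_{k=1}^d L_1\otimes\cdots\otimes L_{k-1}\otimes M_k\otimes R_{k+1}\otimes\cdots\otimes R_d \tag{1.1}
$$

has TT ranks at most two for arbitrary $L_k,M_k,R_k$. In their paper this matrix is an auxiliary object, and inverses are constructed in one dimension only. If $L_k=R_k$ are positive definite, as for the Laplacian in a hypercube, a congruence turns (1.1) into a sum of commuting terms. Its inverse can then be approximated by exponential sums [2, 6, 8]. If $L_k\ne R_k$, each dimension carries three matrices, which in general cannot be diagonalized together. This happens already for the Laplacian in spherical coordinates. We ask whether TT rank two alone makes the inverse of a positive definite matrix compressible.

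Let $A$ be Hermitian positive definite on $\mathbb C^{n_1}\otimes\cdots\otimes\mathbb C^{n_d}$, $d\ge2$. A Hermitian matrix $B$ *approximates $A^{-1}$ with relative accuracy $\varepsilon$* if

$$
(1-\varepsilon)A^{-1}\preceq B\preceq(1+\varepsilon)A^{-1}.
$$

Then $Bf$ solves $Ax=f$ with relative error at most $\varepsilon$ in the energy norm, for every $f$.

For $1\le k<d$ and nonzero $v\in\mathbb C^{n_1\cdots n_k}$, $w\in\mathbb C^{n_{k+1}\cdots n_d}$, put $a(v,w)=(v\otimes w)^*A(v\otimes w)$. Define $\gamma_k\ge1$ by

$$
\frac{(1+\gamma_k)^2}{4\gamma_k}=\max_{v,v',w,w'}\frac{a(v,w')\,a(v',w)}{a(v,w)\,a(v',w')}, \tag{1.2}
$$

and let $\gamma(A)=\max_k\gamma_k$. Clearly $\gamma(A)\le4\operatorname{cond}(A)^2$. Unlike the condition number, $\gamma(A)$ is invariant under congruence by a Kronecker product of $d$ matrices. For $A=S\otimes I+I\otimes S$ it equals $\operatorname{cond}(S)$.

Let $r_*(d,\gamma,\varepsilon)$ be the least $r$ such that every $A$ of TT ranks at most two with $\gamma(A)\le\gamma$ has an approximate inverse of relative accuracy $\varepsilon$ and TT ranks at most $r$. For $\gamma>1$ and $0<\varepsilon<1$ we prove that

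$$
m\log\frac{\lfloor d/2\rfloor}{\operatorname{artanh}\varepsilon}\le r_*\le\min\Big\{r\in\mathbb N:\ r\ge m\Big(\log\frac{16}{\varepsilon}+(h-1)\log(20r)\Big)\Big\}. \tag{1.3}
$$

Here $h=\lceil\log_2d\rceil$, and $m=m(\gamma)$ is an explicit constant between $\pi^{-2}\log\gamma$ and $\pi^{-2}\log(4\gamma)$. The upper bound is attained by a closed formula whose only ingredients are inverses of one-dimensional matrices and of Cauchy matrices.

The earlier logarithmic rank bounds known to us assume commuting or jointly diagonalizable terms [2, 6, 8, 17, 18]. They include the case $d=2$, where the optimal relative accuracy is a Zolotarev number [11]; see also [1, 12]. For general operators of low rank, the polynomial iterations of Kressner and Uschmajew [10] lead to ranks algebraic in $1/\varepsilon$, with an exponent that grows with the condition number. Nearest neighbor systems, a different class, are studied in [4].

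Our construction uses three known ideas. The formula has the shape of the TT cross approximation [14]. The cones of section 3 are related to the positive decompositions of De las Cuevas, Drescher, and Netzer [3] for bond dimension two. The dyadic organization of the error analysis appears in [16] and in the closest work, by Guth Jarkovský, Molnár, Schuch, and Cirac [7]. They merge approximations at separate cuts in the trace norm by means of Auerbach bases. That argument could be adapted to the spectral norm, but it gives no formula for the cores. Passing from the spectral norm to relative accuracy would also replace $\varepsilon$ by $\varepsilon/\operatorname{cond}(A)$. Lemma 4.1 below merges relative approximations directly and explicitly.

## 2. Notation and the skeleton decomposition of the Cauchy kernel

**Cores and the rank core product.** As in [9], a core is written as a matrix of blocks in square brackets. The product $\bowtie$ multiplies such matrices by the usual rule, with Kronecker products of blocks. A matrix has TT ranks $r_1,\dots,r_{d-1}$ if it equals $G_1\bowtie\cdots\bowtie G_d$ with cores of ranks $r_{k-1}\times r_k$, $r_0=r_d=1$. The minimal ranks are those of the unfoldings [13]. A matrix of numbers is regarded as a core with $1\times1$ blocks.

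**Zolotarev nodes.** For $\gamma>1$ and $r\ge1$ put

$$
Z_r(\gamma)=\min_{p_1,\dots,p_r>0}\ \max_{1\le t\le\gamma}b(t)^2,\qquad b(t)=\prod_{\alpha=1}^r\frac{t-p_\alpha}{t+p_\alpha}.
$$

This number is nondecreasing in $\gamma$. We use the following classical facts [1, 5], [11, section 3.1].

The optimal *nodes* are the numbers $\gamma\operatorname{dn}\big((2\alpha-1)\mathsf K/(2r)\big)$, $1\le\alpha\le r$, where the modulus is $\sqrt{1-\gamma^{-2}}$ and $\mathsf K$ is its complete elliptic integral. From now on $p_\alpha$ are these nodes in increasing order. There are points

$$
1=t_0<p_1<t_1<\dots<p_r<t_r=\gamma,\qquad b(t_i)=(-1)^{r-i}\sqrt{Z_r(\gamma)}. \tag{2.1}
$$

If $\mathsf K'$ is the complementary integral and $m=\mathsf K/(2\pi\mathsf K')$, then

$$
e^{-r/m}\le Z_r(\gamma)\le4e^{-r/m},\qquad \log\gamma\le\pi^2m\le\log(4\gamma). \tag{2.2}
$$

We set $Z_0=1$ and $Z_r(1)=0$ for $r\ge1$. For $\gamma=1$ we use only $r=1$ and $p_1=1$.

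**The skeleton decomposition.** Let $C$ be the Cauchy matrix with entries $1/(p_\alpha+p_\beta)$. Let $c_{\alpha\beta}$ be the entries of $C^{-1}$, and put $\ell_\alpha(t)=\sum_\beta c_{\alpha\beta}/(t+p_\beta)$. The first assertion below is well known. The other two bound the effect of relative perturbations.

**Lemma 2.1.** *For all $s,t\in[1,\gamma]$,*

$$
\sum_{\alpha,\beta}\frac{c_{\alpha\beta}}{(s+p_\alpha)(t+p_\beta)}=\frac{1-b(s)b(t)}{s+t}, \tag{2.3}
$$

$$
\sum_\alpha\frac{|\ell_\alpha(t)|}{s+p_\alpha}\le\frac{5r}{s+t},\qquad
\sum_{\alpha,\beta}\frac{|c_{\alpha\beta}|}{(s+p_\alpha)(t+p_\beta)}\le\frac{25r^2}{Z_{r-1}(\gamma)\,(s+t)}. \tag{2.4}
$$

*Proof.* The case $\gamma=1$ is immediate, so let $\gamma>1$ and $Z=Z_r(\gamma)$. Denote by $b_\alpha$ the product $b$ without its $\alpha$th factor.

Since $b(-t)b(t)=1$, the right-hand side of (2.3) has no pole at $s=-t$. Its partial fraction expansion, first in $s$ and then in $t$, has the form (2.3) with

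$$
\ell_\alpha(t)=\frac{2p_\alpha}{t+p_\alpha}\,\frac{b_\alpha(t)}{b_\alpha(p_\alpha)},\qquad
c_{\alpha\beta}=\frac{4p_\alpha p_\beta}{(p_\alpha+p_\beta)\,b_\alpha(p_\alpha)\,b_\beta(p_\beta)}. \tag{2.5}
$$

These coefficients are indeed the entries of $C^{-1}$, because $\ell_\alpha(p_\beta)=\delta_{\alpha\beta}$.

Next we show that

$$
|b_\alpha(t)|\le\tfrac52\,|b_\alpha(p_\alpha)|,\qquad 1\le t\le\gamma. \tag{2.6}
$$

In the variable $u=\log t$ the factors of $b$ are $\tanh((u-u_\beta)/2)$, where $u_\beta=\log p_\beta$. Hence $\log|b_\alpha|$ is concave in $u$ between $t_{\alpha-1}$ and $t_\alpha$. At both of these points $|b_\alpha|\ge|b|=\sqrt Z$, so

$$
|b_\alpha(p_\alpha)|\ge\sqrt Z. \tag{2.7}
$$

Write $b=P/Q$ with $P=\prod(t-p_\beta)$ and $Q=\prod(t+p_\beta)$. By (2.1), the polynomial $ZQ^2-P^2$ of degree $2r$ has the simple zeros $1,\gamma$ and the double zeros $t_1,\dots,t_{r-1}$. The zeros of $Q^2-ZP^2$ are their negatives. The polynomial $P'Q-PQ'$ is even, has degree at most $2r-2$, and vanishes at $t_1,\dots,t_{r-1}$. Comparing zeros, we obtain

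$$
b'(t)^2(t^2-1)(\gamma^2-t^2)=\text{const}\cdot(Z-b^2)(1-Zb^2).
$$

On $[1,\gamma]$ the right-hand side is largest where $b=0$. Put $f(u)=b(e^u)$ and $g(u)=1+\gamma^2-e^{2u}-\gamma^2e^{-2u}$. Then $f'(u)^2g(u)\le f'(u_\alpha)^2g(u_\alpha)$ on $[0,\log\gamma]$.

Let $u_\alpha+v$ belong to this interval. There $g$ is concave and nonnegative, so $g(u_\alpha+\lambda v)\ge(1-\lambda)g(u_\alpha)$ for $0\le\lambda\le1$. As $f'(u_\alpha)=b_\alpha(p_\alpha)/2$, it follows that

$$
|f(u_\alpha+v)|\le|v|\,|f'(u_\alpha)|\int_0^1\frac{d\lambda}{\sqrt{1-\lambda}}=|v|\,|b_\alpha(p_\alpha)|.
$$

Together with $|f|\le\sqrt Z$ and (2.7), this gives

$$
\frac{|b_\alpha(p_\alpha e^v)|}{|b_\alpha(p_\alpha)|}\le\frac{\min(|v|,1)}{\tanh(|v|/2)}\le\frac1{\tanh(1/2)}<\frac52,
$$

which is (2.6).

The first estimate in (2.4) follows from (2.5), (2.6), and $(s+p)(t+p)\ge p(s+t)$. For the second, the definition of $Z_{r-1}$ gives $\max b_\alpha^2\ge Z_{r-1}$, so $b_\alpha(p_\alpha)^2\ge\frac4{25}Z_{r-1}$ by (2.6). It remains to use (2.5) and

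$$
(p_\alpha+p_\beta)(s+p_\alpha)(t+p_\beta)\ge p_\alpha p_\beta(s+t).\qquad∎
$$

## 3. The TT structure of a positive definite matrix of rank two

Let $A$ be Hermitian positive definite of TT ranks at most two, and put $J_k=[1,\gamma_k]$. Given a representation $A=G_1\bowtie\cdots\bowtie G_d$ of ranks $2,\dots,2$, we define its *segments*

$$
A_{i,j}(\xi,\eta)=\begin{bmatrix}\xi&1\end{bmatrix}\bowtie G_{i+1}\bowtie\cdots\bowtie G_j\bowtie\begin{bmatrix}1\\ \eta\end{bmatrix},\qquad \xi\in J_i,\ \eta\in J_j,
$$

for $0\le i<j\le d$. The first factor and the argument $\xi$ are absent if $i=0$. The last factor and $\eta$ are absent if $j=d$. Thus $A_{0,d}=A$.

**Lemma 3.1.** *The cores can be chosen, with Hermitian blocks, so that the following holds. For all $0\le i<k<j\le d$, $\xi\in J_i$, and $\eta\in J_j$, there are invertible matrices $U,V$ and diagonal matrices $S,T$ with diagonal entries in $J_k$ such that, for all $p\in J_k$,*

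$$
U^*A_{i,k}(\xi,p)\,U=S+pI,\qquad V^*A_{k,j}(p,\eta)\,V=T+pI,
$$

$$
(U\otimes V)^*A_{i,j}(\xi,\eta)\,(U\otimes V)=S\otimes I+I\otimes T.
$$

*In particular, all segments are positive definite.*

*Proof.* Regard $A$ as a real tensor in the product of the spaces of Hermitian matrices. Its unfoldings have the same ranks over $\mathbb R$ and $\mathbb C$, so it has a representation of minimal ranks with Hermitian blocks. For each $k$ and nonzero $v,w$, define the real row and column

$$
x_k(v)=v^*(G_1\bowtie\cdots\bowtie G_k)\,v,\qquad y_k(w)=w^*(G_{k+1}\bowtie\cdots\bowtie G_d)\,w,
$$

the quadratic forms being taken block by block. Then $x_k(v)\,y_k(w)=a(v,w)>0$.

Suppose that the $k$th rank is two. By minimality, the rows $x_k(v)$ span $\mathbb R^2$. They lie in an open half-plane, so by compactness they generate a cone with two extreme rays, both attained. Let $x^0,x^1$ span these rays, and define $y^0,y^1$ in the same way. The matrix $(x^\alpha y^\beta)$ is invertible and has positive entries. After relabelling and positive rescaling it equals

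$$
\begin{pmatrix}2&1+g\\1+g&2g\end{pmatrix}\quad\text{for some }g>1.
$$

By inserting a real $2\times2$ matrix and its inverse between $G_k$ and $G_{k+1}$, we arrange that $x^0=[1\ \ 1]$ and $x^1=[g\ \ 1]$. Then $y^0=[1\ \ 1]^{\mathsf T}$ and $y^1=[1\ \ g]^{\mathsf T}$. The quotient in (1.2) becomes

$$
\frac{(s+t')(s'+t)}{(s+t)(s'+t')},\qquad s,s',t,t'\in[1,g].
$$

Its maximum is $(1+g)^2/(4g)$, and so $g=\gamma_k$.

If the $k$th rank is one, then $\gamma_k=1$. We make $x_k$ positive by a change of sign and insert $[1\ \ 1]\bowtie[\frac12\ \ \frac12]^{\mathsf T}$.

In both cases, every $x_k(v)$ is a positive multiple of some $[s\ \ 1]$ with $s\in J_k$. Conversely, every such row is a sum of at most two rows $x_k(v)$. The same holds for the $y_k(w)$ and the columns $[1\ \ t]^{\mathsf T}$, $t\in J_k$.

Now put $[X_1\ \ X_2]=[\xi\ \ 1]\bowtie G_{i+1}\bowtie\cdots\bowtie G_k$ and write $[\xi\ \ 1]=\sum_lx_i(v_l)$. For every $u\ne0$,

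$$
[u^*X_1u\ \ \ u^*X_2u]=\sum_lx_k(v_l\otimes u).
$$

For $i=0$ the right-hand side is just $x_k(u)$. Therefore $X_2\succ0$ and $X_2\preceq X_1\preceq\gamma_kX_2$. Choose $U$ so that $U^*X_2U=I$ and $U^*X_1U=S$ is diagonal.

Likewise, the blocks $Y_1,Y_2$ of $G_{k+1}\bowtie\cdots\bowtie G_j\bowtie[1\ \ \eta]^{\mathsf T}$ can be brought to $I$ and $T$. The three segments in the statement are $X_1+pX_2$, $pY_1+Y_2$, and $X_1\otimes Y_1+X_2\otimes Y_2$. ∎

The matrices $U$ and $V$ depend on the cut $k$ and on $\xi,\eta$, so the lemma gives no common diagonalization. They will not appear in the formula for the inverse.

## 4. The TT structure of the inverse matrix

We fix the cores of Lemma 3.1 and first treat a single cut.

**Lemma 4.1.** *Let $i<k<j$, $\xi\in J_i$, $\eta\in J_j$, and let $p_1,\dots,p_r$ be the nodes for $J_k$. Assume that $\tilde F_\alpha$ and $\tilde F'_\beta$ approximate $A_{i,k}(\xi,p_\alpha)^{-1}$ and $A_{k,j}(p_\beta,\eta)^{-1}$ with relative accuracy $e$. Then $\sum_{\alpha,\beta}c_{\alpha\beta}\tilde F_\alpha\otimes\tilde F'_\beta$ approximates $A_{i,j}(\xi,\eta)^{-1}$ with relative accuracy*

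$$
Z_r(\gamma_k)+10re+\frac{25r^2e^2}{Z_{r-1}(\gamma_k)}.
$$

*Proof.* Relative accuracy is invariant under congruence. By Lemma 3.1 we may assume that the three exact inverses are

$$
F_\alpha=(S+p_\alpha I)^{-1},\qquad F'_\beta=(T+p_\beta I)^{-1},\qquad F=(S\otimes I+I\otimes T)^{-1}.
$$

Write $\tilde F_\alpha=F_\alpha+E_\alpha$ and $\tilde F'_\beta=F'_\beta+E'_\beta$, so that $\pm E_\alpha\preceq eF_\alpha$ and $\pm E'_\beta\preceq eF'_\beta$. The sum then splits into four parts.

The part without errors is diagonal. By (2.3), it approximates $F$ with relative accuracy $Z_r$.

The part linear in $E_\alpha$ is $\sum_\alpha E_\alpha\otimes\ell_\alpha(T)$. Since $\ell_\alpha(T)$ is real and diagonal, (2.4) gives

$$
\pm\sum_\alpha E_\alpha\otimes\ell_\alpha(T)\preceq e\sum_\alpha F_\alpha\otimes|\ell_\alpha(T)|\preceq5re\,F.
$$

The part linear in $E'_\beta$ is bounded in the same way.

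Finally, a congruence by $F_\alpha^{-1/2}\otimes F_\beta'^{-1/2}$ shows that $\pm E_\alpha\otimes E'_\beta\preceq e^2F_\alpha\otimes F'_\beta$. Hence, again by (2.4),

$$
\pm\sum_{\alpha,\beta}c_{\alpha\beta}E_\alpha\otimes E'_\beta\preceq e^2\sum_{\alpha,\beta}|c_{\alpha\beta}|\,F_\alpha\otimes F'_\beta\preceq\frac{25r^2e^2}{Z_{r-1}}F.\qquad∎
$$

The last term of the estimate grows with the number of nodes. For this reason we use fewer nodes at the cuts where longer segments are joined. Let $\nu(k)$ be the exponent of the largest power of two dividing $k$. Note that $\nu(k)\le h-1$ for $1\le k<d$.

**Theorem 4.2.** *Let $A$ be Hermitian positive definite of TT ranks at most two, with $\gamma(A)\le\gamma$. Let $0<\varepsilon<1$, and let $r\ge1$ satisfy*

$$
4\,(20r)^{h-1}Z_r(\gamma)\le\varepsilon. \tag{4.1}
$$

*Put $\tau_\nu=\frac\varepsilon4(20r)^{\nu+1-h}$, and let $r_k$ be the least positive integer with $Z_{r_k}(\gamma_k)\le\tau_{\nu(k)}$. Denote by $p^{(k)}_\alpha$ the $r_k$ nodes for $J_k$ and by $C_k$ their Cauchy matrix. Let $W_k$ be the core of rank $r_{k-1}\times r_k$ with the blocks*

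$$
(W_k)_{\beta\alpha}=A_{k-1,k}\big(p^{(k-1)}_\beta,\,p^{(k)}_\alpha\big)^{-1}.
$$

*Then*

$$
B=W_1\bowtie C_1^{-1}\bowtie W_2\bowtie C_2^{-1}\bowtie\cdots\bowtie C_{d-1}^{-1}\bowtie W_d \tag{4.2}
$$

*has TT ranks $r_k\le r$ and approximates $A^{-1}$ with relative accuracy $\varepsilon$.*

*Proof.* By (4.1), $Z_r(\gamma_k)\le Z_r(\gamma)\le\tau_0$, so $r_k\le r$. By the minimality of $r_k$, and because $Z_0=1$,

$$
Z_{r_k}(\gamma_k)\le\tau_{\nu(k)}<Z_{r_k-1}(\gamma_k). \tag{4.3}
$$

Let $B_{i,j}(\xi,\eta)$ be the part of the product (4.2) from $W_{i+1}$ to $W_j$, with the outer nodes $p^{(i)}_\beta$ and $p^{(j)}_\alpha$ replaced by $\xi$ and $\eta$. Then $B_{k-1,k}=A_{k-1,k}^{-1}$. By the associativity of $\bowtie$, for $i<k<j$,

$$
B_{i,j}(\xi,\eta)=\sum_{\alpha,\beta}(C_k^{-1})_{\alpha\beta}\,B_{i,k}\big(\xi,p^{(k)}_\alpha\big)\otimes B_{k,j}\big(p^{(k)}_\beta,\eta\big).
$$

Call $(i,j)$ a pair of *level* $\nu$ if $2^\nu$ divides $i$ and $j=\min(i+2^\nu,d)$. Put $e_0=0$ and $e_{\nu+1}=4\tau_\nu$, so that $e_\nu\le\tau_\nu/(5r)$. We claim that for every pair of level $\nu\le h$ and all $\xi\in J_i$, $\eta\in J_j$, the matrix $B_{i,j}(\xi,\eta)$ approximates $A_{i,j}(\xi,\eta)^{-1}$ with relative accuracy $e_\nu$.

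For $\nu=0$ this is clear. Let $(i,j)$ have level $\nu+1$, and put $k=i+2^\nu$. If $k\ge j$, the pair also has level $\nu$ and there is nothing to prove. Otherwise $\nu(k)=\nu$, and both $(i,k)$ and $(k,j)$ have level $\nu$. Lemma 4.1 and (4.3) then give the accuracy

$$
\tau_\nu+10re_\nu+\frac{25r^2e_\nu^2}{\tau_\nu}\le4\tau_\nu=e_{\nu+1}.
$$

This proves the claim. The pair $(0,d)$ has level $h$, and $e_h=\varepsilon$. ∎

**Corollary 4.3.** *The upper bound in (1.3) holds. Moreover, with $\bar m=\pi^{-2}\log(4\gamma)$, one may take*

$$
r=\Big\lceil2\bar m\Big(\log\frac{16}\varepsilon+h\log(40\bar mh)\Big)\Big\rceil
=\mathcal O\Big(\log(2\gamma)\Big[\log\frac2\varepsilon+\log d\,\log\log(2\gamma d)\Big]\Big).
$$

*Proof.* The first assertion follows from (2.2) and (4.1). For the second, use $m\le\bar m$ and $\log(20r)\le\log(40\bar mh)+r/(2\bar mh)$. ∎

*Remark 4.4.* If $A$ is given with real symmetric blocks, then $B$ is real. If $n_k=2^{l_k}$ and the blocks are Hermitian tridiagonal Toeplitz matrices, every block of $W_k$ has quantized TT (QTT) ranks at most $5$ by [19]. In that case $B$ has QTT ranks at most $5r^2$.

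## 5. Lower bounds for the TT ranks

For the Laplacian in a hypercube, exponential sums give ranks that do not grow with $d$. We show that this fails for general matrices of rank two, even when $\gamma$ is fixed.

Fix $\gamma>1$ and $r\ge1$, and put $Z=Z_r(\gamma)$. Let $H$ be the matrix with entries $1/(t_i+t_j)$, $0\le i,j\le r$, built on the points (2.1). Absolute values and inequalities of arrays are entrywise in this section. The next lemma is a Perron–Frobenius argument of the kind used for interval matrices [15].

**Lemma 5.1.** *For every nonzero $v\in\mathbb R^{r+1}$ there is an index $j$ with $|(Hv)_j|\ge Z\,(H|v|)_j$.*

*Proof.* Let $D=\operatorname{diag}((-1)^i)$, and let $N$ be the $(r+1)\times r$ matrix with entries $1/(t_i+p_\alpha)$. By (2.1) and (2.3),

$$
H-Z\,DHD=NC^{-1}N^{\mathsf T}.
$$

All minors of the Cauchy matrices $N$ and $H$ are positive. Hence the kernel of $N^{\mathsf T}$ contains a vector $Dw$ with $w>0$, and $DH^{-1}D=|H^{-1}|$. It follows that $HDw=Z\,DHw$, that is, $w=Z|H^{-1}|Hw$.

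Suppose that $|Hv|<ZH|v|$ in every component, and put $c=\max_i|v_i|/w_i$. Then

$$
|v|\le|H^{-1}|\,|Hv|<Z|H^{-1}|H|v|\le cw
$$

in every component, which contradicts the choice of $c$. ∎

**Theorem 5.2.** *For all $d\ge2$, $\gamma>1$, and $r\ge1$ there is a diagonal positive definite matrix $A$ of TT ranks at most two, with $\gamma(A)=\gamma$, that has the following property. If a matrix of TT ranks at most $r$ approximates $A^{-1}$ with relative accuracy $\varepsilon<1$, then*

$$
\operatorname{artanh}\varepsilon\ge\lfloor d/2\rfloor\operatorname{artanh}Z_r(\gamma).
$$

*Proof.* Let $n=\lfloor d/2\rfloor$, $S=\operatorname{diag}(t_0,\dots,t_r)$, and $A=(S\otimes I+I\otimes S)^{\otimes n}$. If $d$ is odd, append a dimension of size one. The TT ranks of $A$ are at most two, and every $\gamma_k$ equals $\gamma$ or $1$.

The diagonal of the approximation is a real tensor $\Phi$ of TT ranks at most $r$. It satisfies

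$$
\lambda H^{\otimes n}\le\Phi\le\Lambda H^{\otimes n} \tag{5.1}
$$

with $\lambda=1-\varepsilon$ and $\Lambda=1+\varepsilon$. It suffices to show that (5.1), for any $\lambda>0$ and any $\Phi$ of ranks at most $r$, implies

$$
\frac\Lambda\lambda\ge\Big(\frac{1+Z}{1-Z}\Big)^n.
$$

We use induction on $n$, the case $n=0$ being trivial. The first unfolding of $\Phi$ has $r+1$ rows, so there is a real $v\ne0$ with $\sum_iv_i\Phi(i,\dots)=0$. Choose $j$ by Lemma 5.1, and choose the sign of $v$ so that $(Hv)_j>0$. Split $v=v^+-v^-$ into its positive and negative parts, and put $\kappa^\pm=(Hv^\pm)_j$. Then $\kappa^+>0$ and $(1-Z)\kappa^+\ge(1+Z)\kappa^-$.

The tensor

$$
\Phi'=\sum_iv_i^+\Phi(i,j,\dots)=\sum_iv_i^-\Phi(i,j,\dots)
$$

has TT ranks at most $r$. We estimate the first expression from below and the second from above:

$$
\lambda\kappa^+H^{\otimes(n-1)}\le\Phi'\le\Lambda\kappa^-H^{\otimes(n-1)}.
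$$

The induction hypothesis, applied to $\Phi'$, completes the proof. ∎

For $d=2$ this is the lower bound of Moussa [11]. The theorem shows that the errors made at different cuts cannot be arranged to cancel.

**Corollary 5.3.** *The lower bound in (1.3) holds. Consequently:*

1. *For $\gamma\ge2$ and $\varepsilon\le1/2$, we have $r_*\ge c\log\gamma\,\log(d/\varepsilon)$ with an absolute constant $c>0$.*
2. *For fixed $\gamma>1$ and $\varepsilon\to0$, we have $r_*\sim m(\gamma)\log(1/\varepsilon)$, provided that $d$ is fixed or, more generally, that $\log d\,\log\log(1/\varepsilon)=o(\log(1/\varepsilon))$.*

*Proof.* By (2.2), $\operatorname{artanh}Z_r\ge e^{-r/m}$, which gives the lower bound. For the first consequence, note that $\lfloor d/2\rfloor/\operatorname{artanh}\varepsilon\ge d/(3.3\,\varepsilon)$ and $d/\varepsilon\ge4$. The second follows by comparing the two sides of (1.3). ∎

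## 6. The inverse of the Laplace-like matrix

Let $L_k,R_k\succ0$, $M_k\succeq0$, and $M_1\succ0$ in (1.1). Then $\mathcal L^{(d)}$ is positive definite, and Theorem 4.2 applies to it. To estimate $\gamma_k$ it is enough to examine one side of the cut.

**Lemma 6.1.** *Let $k<d$ and $\sigma_0>0$. If $\sigma_0\,L_1\otimes\cdots\otimes L_k\preceq\mathcal L^{(k)}\preceq\sigma_1\,L_1\otimes\cdots\otimes L_k$, then $\gamma_k\le4\sigma_1/\sigma_0$.*

*Proof.* We have

$$
\mathcal L^{(d)}=\mathcal L^{(k)}\otimes R_{k+1}\otimes\cdots\otimes R_d+L_1\otimes\cdots\otimes L_k\otimes Y,\qquad Y\succeq0.
$$

So the quotient in (1.2) equals $\frac{(s+t')(s'+t)}{(s+t)(s'+t')}$ with $s,s'\in[\sigma_0,\sigma_1]$ and $t,t'\ge0$. This is at most $\sigma_1/\sigma_0$, while the left-hand side of (1.2) exceeds $\gamma_k/4$. ∎

**The Laplacian in a ball.** In the unit ball $\Omega\subset\mathbb R^{d+1}$ we use the radius $z_1\in[0,1]$, the angles $z_2,\dots,z_{d-1}\in[0,\pi]$, and a point $z_d$ of the two-dimensional sphere $\mathbb S^2$. Put $f_1(z)=z$ and $f_k(z)=\sin z$ for $k\ge2$. Then

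$$
\rho_k=f_1(z_1)\cdots f_k(z_k)=|(x_k,\dots,x_{d+1})|,\qquad k<d.
$$

The volume element is $\prod_{k<d}f_k^{\,d+1-k}\,dz$, and $|\nabla u|^2=\sum_k\rho_{k-1}^{-2}|\nabla_{z_k}u|^2$ with $\rho_0=1$.

For each $k<d$ take the continuous piecewise-linear functions on $n\ge2$ equal cells, vanishing at $z_1=1$ if $k=1$. For $k=d$ take any finite-dimensional space of Lipschitz functions on $\mathbb S^2$. The tensor products of these functions are bounded and have finite energy. They are locally Lipschitz outside the set $\rho_{d-1}=0$, which has codimension three, so they belong to $H^1_0(\Omega)$.

The stiffness matrix has the form (1.1). For $k<d$, the matrices $M_k$, $R_k$, and $L_k$ represent the forms

$$
\int|u'|^2f_k^{\,d+1-k},\qquad\int|u|^2f_k^{\,d+1-k},\qquad\int|u|^2f_k^{\,d-1-k}.
$$

The matrices $M_d$ and $R_d$ are the stiffness and mass matrices on $\mathbb S^2$.

**Corollary 6.2.** *This stiffness matrix satisfies $\gamma(\mathcal L^{(d)})\le192\,d^3n^2$. For $0<\varepsilon<1$, formula (4.2) approximates its inverse with relative accuracy $\varepsilon$ and TT ranks*

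$$
\mathcal O\big(\log(nd)\,[\log(2/\varepsilon)+\log d\,\log\log(nd)]\big).
$$

*Proof.* Let $k<d$, and let $u$ be a finite element function of $z_1,\dots,z_k$. Up to a common positive factor, the forms of $\mathcal L^{(k)}$ and $L_1\otimes\cdots\otimes L_k$ at $u$ are $\int_\Omega|\nabla u|^2$ and $\int_\Omega|u|^2\rho_k^{-2}$. There are at least three variables among $x_k,\dots,x_{d+1}$, so Hardy's inequality in these variables gives $\sigma_0=1/4$.

For the upper bound let $j<d$, $q=d-1-j$, and $w=f_j^{\,q}$. Consider a cell, of length $\delta\ge1/n$. Since $f_j$ is concave and nonnegative, the integral of $w$ over the cell is at least $\delta\max w/(q+1)$, the maximum being taken over the cell. Thus the probability density proportional to $w$ on the cell is bounded by $dn$, and its variance is at least $1/(12d^2n^2)$. For a linear function $u$ this implies

$$
\int|u'|^2w\le12d^2n^2\int|u|^2w.
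$$

As $f_j\le1$, we get $M_j\preceq12d^2n^2L_j$ and $R_j\preceq L_j$. Hence $\sigma_1=12d^3n^2$ is admissible. It remains to apply Lemma 6.1 and Corollary 4.3. ∎

**Sums of Kronecker products.** For $L_k=R_k=I$ and a bounded condition number, an exponential sum gives an approximate inverse with $\mathcal O(\log(1/\varepsilon))$ Kronecker products, whatever $d$ is [2]. No such expansion exists for general Laplace-like matrices.

**Proposition 6.3.** *For every $n\ge1$ there is a positive definite matrix (1.1) with $d=2n$ and condition number less than $4$ for which every approximate inverse of relative accuracy $1/(12n^3)$ needs at least $n-1$ Kronecker products of $d$ factors.*

*Proof.* Take all mode sizes equal to two and $R_k=I$. For odd $k$ let $L_k=\operatorname{diag}(1,1+1/n)$ and $M_k=0$, except that $M_1=I$. For even $k$ let $L_k=I$ and $M_k=\operatorname{diag}(0,1/n)$. The matrix is diagonal, with entries

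$$
1+\frac1n\sum_{j=1}^ny_j\prod_{i\le j}\Big(1+\frac{x_i}n\Big)\in[1,4),
$$

where $x,y\in\{0,1\}^n$ collect the odd and the even mode indices.

Let $x$ and $y$ run over the unit vectors. The corresponding entries of the inverse form an $n\times n$ matrix $E-\delta U$. Here $E$ has equal entries, $U$ is the upper triangular matrix of ones, and $\delta\ge1/(6n^2)$. Since $\|U^{-1}\|<2$, the singular values of $\delta U$ exceed $1/(12n^2)$.

The same entries of the approximation differ from $E-\delta U$ by a matrix of norm at most $1/(12n^2)$. They therefore form a matrix of rank at least $n-1$. This rank does not exceed the number of Kronecker products. ∎

For these matrices, with $\varepsilon=1/(12n^3)$, the number of Kronecker products is at least of order $\varepsilon^{-1/3}$, whereas (4.2) has TT ranks $\mathcal O(\log(1/\varepsilon)\log\log(1/\varepsilon))$.

## 7. Conclusion

TT rank two and positive definiteness suffice for an explicit approximate inverse of polylogarithmic TT ranks. Theorem 4.2 gives the cores, and Corollary 6.2 applies them to the Laplacian in a ball. Two features of the commuting case are lost. The ranks must in general grow with $d$ (Theorem 5.2), and the tensor train cannot be replaced by a short sum of Kronecker products (Proposition 6.3).

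For $\gamma\ge2$ and $\varepsilon\le1/2$, our upper and lower bounds differ by a factor of at most $\mathcal O(\log\log(\gamma d))$, and they agree asymptotically in the regime of Corollary 5.3. We do not know whether the double logarithm can be removed.

## 8. Implementation

The cones in Lemma 3.1 can be found without forming large matrices. Diagonalizing the two blocks of $G_1\bowtie\cdots\bowtie G_{k-1}$ by congruence shows that the left cone at the $k$th cut is generated by the rows $u^*(x\bowtie G_k)u$, where $x$ runs over the two extreme rays of the previous cone. The right cones are obtained symmetrically. Two sweeps of eigenvalue problems of orders $n_k$ thus give the normal form and all $\gamma_k$.

Formula (4.2) then requires at most $r^2$ inversions of order $n_k$ in the $k$th dimension, and $C_k^{-1}$ is given by (2.5). These statements refer to exact arithmetic. The matrices $C_k$ are ill conditioned, and we have not analyzed rounding errors.
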